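# A short proof that safe multiplayer multicommodity flow problems have equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** In the MULTIPLAYER MULTICOMMODITY FLOW PROBLEM, players route flows in their own networks and may pass flow to each other under contracts. Bernáth et al. proved that every safe instance with continuous monotone contract functions has an equilibrium. We obtain this theorem by applying Brouwer's theorem to one explicit map, which averages a step towards feasibility and finitely many cost-reducing steps. The proof needs no set-valued maps, no limit argument and no linear programming theory.

We also give a short proof of their result that, without safety, deciding the existence of an equilibrium is NP-complete for linear contracts with rational data. Our reduction uses only three players.

**Keywords** multicommodity flows · equilibria · fixed points

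## 1 Introduction

The MULTIPLAYER MULTICOMMODITY FLOW PROBLEM (MMFP) was introduced by Bernáth, Király, Kovács, Mádi-Nagy, Pap, Pap, Szabó and Végh [1]. Each player has a multicommodity flow problem of her own, but flow placed on certain arcs becomes a demand for another player. An instance is called safe if every player can meet the largest demands that the others can impose on her. Theorem 2 of [1] states that safe instances have equilibria, provided that the imposed demands are continuous monotone functions of the flow.

The proof in [1] applies Kakutani's theorem [6] to the correspondence of best responses. Its delicate point is that this correspondence has a closed graph: when the demands vary, a limit of optimal flows must still be optimal. In [1] this is attributed to linearity without further argument. It is a true fact from the stability theory of parametric linear programs, see e.g. [10].

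In this paper we avoid best responses altogether. From any point we take one step towards meeting the current demands, and one step in each of finitely many fixed directions that lower the cost and leave all node balances unchanged. Brouwer's theorem gives a point where the steps sum to zero. Looking at the balances shows that the first step vanishes there, and looking at the cost then shows that all the others do. These two facts are exactly the definition of an equilibrium.

The ingredients have well-known precedents. Replacing optimization by a continuous improvement goes back to Nash [9], and Geanakoplos [4] used it systematically to dispense with Kakutani's theorem. Finite sets of improving directions are the test sets of Graver [5]; we need only a crude version, whose existence is immediate. Filos-Ratsikas et al. [3] give a general method for building convex programs into a Brouwer function so that they are solved at its fixed points. Király and Pap [8] studied equilibria in a generalization of MMFP; we cite their report from memory and do not use it.

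The rest of this section fixes the notation. Subsection 2.1 proves the existence theorem, with Brouwer's theorem as the only outside result. Subsection 2.2, which is independent of it, reproves the hardness result of [1, Theorem 3] with three players instead of an unbounded number.

### 1.1 Definitions and notation

There is a finite set $I$ of players and a common node set $V$. Player $i$ owns a digraph $D^i=(V,A^i)$, and the arc sets are disjoint. Every arc $a$ has a capacity $u_a\in\mathbb R_+$ and a cost $c_a\in\mathbb R_+$. Player $i$ has a set $J^i$ of *normal* commodities, where $j\in J^i$ has a source, a sink and a demand $d_j\ge 0$.

Some arcs are *contractual*, and the others are *normal*. A contractual arc $a$ has a contractor $i_a$, a price $p_a$, and a continuous nondecreasing function $f_a:[0,u_a]\to\mathbb R_+$. If its owner puts $\xi$ units of flow on $a$, then she pays $p_a\xi$, and player $i_a$ must send $f_a(\xi)$ units of a *contractual* commodity $k_a$ from the tail of $a$ to its head in $D^{i_a}$. The contract is *linear* if $f_a(\xi)=d_a\xi$.

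Let $L^i$ be the set of all commodities, normal and contractual, that player $i$ has to route. The unit cost of an arc to its owner is $\bar c_a=c_a+p_a$ if it is contractual, and $\bar c_a=c_a$ otherwise.

### 1.2 Feasible and equilibrium solutions

An *allocation* $x$ divides the capacity of each arc $a\in A^i$ into nonnegative amounts $x_a^l$ for the commodities $l\in L^i$ and a nonnegative unused amount $x_a^0$:

$$x_a^0+\sum_{l\in L^i}x_a^l=u_a\qquad \forall a\in A^i,\ \forall i\in I. \tag{1}$$

Flow conservation is not required. The set $X$ of allocations is a product of simplices, so it is nonempty, compact and convex. The unused amounts count as coordinates of $x$. We write $x(a)=\sum_{l\in L^i}x_a^l$ for the load of $a$, and $\bar c(x)=\sum_a\bar c_a\,x(a)$.

Let $Nx$ be the vector that lists inflow minus outflow for every commodity at every node. Let $b(x)$ list the values that these balances should have when each normal commodity $j$ has demand $d_j$ and each $k_a$ has demand $f_a(x(a))$. The maps $N$ and $\bar c$ are linear, and $b$ is continuous. An allocation is a *feasible solution* if

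$$Nx=b(x). \tag{2}$$

A feasible solution is an *equilibrium* if each player's flow has minimum $\bar c$-cost among all multicommodity flows in her network that meet her current demands. An alternative flow counts even if it would make the demands of other players impossible to meet. Since the arc sets are disjoint, a feasible solution $x$ is an equilibrium if and only if

$$\text{no } z\in X \text{ satisfies } Nz=Nx \text{ and } \bar c(z)<\bar c(x). \tag{3}$$

The instance is *safe* if some allocation $\hat x$ routes $d_j$ units of every normal commodity $j$ and $f_a(u_a)$ units of every contractual commodity $k_a$.

## 2 Results on equilibria

### 2.1 Existence of equilibrium solutions

We use Brouwer's theorem [2]: *a continuous map from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point.*

**Theorem 1** *Every safe instance with continuous nondecreasing contract functions has an equilibrium solution.*

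*Proof* We define two kinds of steps from a point $x\in X$.

*The step towards feasibility.* Obtain $g(x)$ from $\hat x$ by multiplying the flow of each $k_a$ by $f_a(x(a))/f_a(u_a)$, reading $0/0$ as $0$, and leaving the freed capacity unused. The factors lie in $[0,1]$, so $g:X\to X$ is continuous and $Ng(x)=b(x)$. Put
$$\lambda_0(x)=\min\{1,\ \|b(x)-Nx\|\}.$$
By convexity, $x+\lambda_0(x)(g(x)-x)\in X$.

*The cost-reducing steps.* Call a difference $r$ of two allocations *improving* if $Nr=0$ and $\bar c(r)<0$. Its *type* is the set of coordinates where it is negative. The type is nonempty, because $r\neq0$ and by (1) the coordinates of $r$ sum to zero on each arc. There are finitely many types, so we can fix improving vectors $r^1,\dots,r^m$, one of each type that occurs (possibly $m=0$). Put
$$\lambda_q(x)=\min\{x_e/|r^q_e| : r^q_e<0\}\ge 0\qquad(q=1,\dots,m),$$
where $e$ ranges over the coordinates. The point $x+\lambda_q(x)r^q$ is nonnegative and satisfies (1), so it lies in $X$.

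The average of these $m+1$ points of $X$ is a continuous function of $x$. By Brouwer's theorem it equals $x$ for some $x\in X$, that is,

$$\lambda_0(x)\,(g(x)-x)+\sum_{q=1}^m\lambda_q(x)\,r^q=0. \tag{4}$$

Applying $N$ to (4) gives $\lambda_0(x)(b(x)-Nx)=0$. By the definition of $\lambda_0$, this means that (2) holds and $\lambda_0(x)=0$. Applying $\bar c$ to (4) now gives $\sum_{q=1}^m\lambda_q(x)\bar c(r^q)=0$, so every $\lambda_q(x)$ is zero.

Suppose that some $z$ violates (3). Then $z-x$ is improving, so it has the same type as some $r^q$. On each coordinate $e$ of this type we have $x_e>z_e\geq0$. Hence $\lambda_q(x)>0$, a contradiction. $\square$

*Remark.* Monotonicity is used only through $f_a(\xi)\le f_a(u_a)$. The standing assumption $f_a(\xi)\ge\xi$ of [1] is not needed. The argument is not an efficient algorithm, since $m$ may be exponentially large.

*Remark.* The same proof applies if flows are described by paths rather than arcs. Discard the commodities whose source equals their sink, and take the path flows and the unused capacities as coordinates. Let $Nx$ list the amount sent of each commodity, and let $b(x)$ list the demands. Types are again nonempty, since a nonnegative vector satisfying the homogeneous capacity equations is zero.

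### 2.2 NP-completeness

Following [1], the contracts are *acyclic* if the digraph on $I$ with an arc from the owner to the contractor of each contractual arc is acyclic.

**Theorem 2** *For instances with linear contracts and rational data, deciding whether an equilibrium solution exists is NP-complete. This remains true for three players with acyclic contracts, even if all demands except one contractual demand can be routed simultaneously at their maximum values.*

*Proof* Condition (3) says that $x$ is optimal for the linear program $\min\{\bar c(z):z\in X,\ Nz=Nx\}$, whose dual constraints do not depend on $x$. By complementary slackness, an equilibrium exists if and only if, for some set $S$ of coordinates, there are a feasible solution vanishing outside $S$ and a dual feasible solution that is tight on $S$. As $b$ is affine, this is a linear system of polynomial size once $S$ is given. So the problem is in NP.

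For hardness we reduce from VERTEX COVER, which is NP-complete [7]: given a simple graph $G=(U,E)$ and an integer $0\le\kappa\le|U|$, decide whether $G$ has a vertex cover of size $\kappa$. Fix an order of the two ends of each edge. Let $H$ be the union of the internally disjoint directed paths $s\,v'\,v''\,t$ for $v\in U$. All capacities and multipliers $d_a$ are 1 and all prices are 0. Costs are 0 unless stated otherwise.

- Player 1 has the network $H$ and a demand of $\kappa$ from $s$ to $t$. Her arcs $v'v''$ are contractual, with contractor 2.
- Player 2 has a copy of $H$ made of normal arcs, and a contractual arc $ts$ with contractor 3. For each edge $vw\in E$ she also has a unit demand from $v'$ to $w''$ and a normal arc $v'w''$ of cost 1, which we call *expensive*.
- Player 3 has no arcs and no normal demands.

The contracts are acyclic. Player 1 can route her demand, and player 2 can route all her maximum demands on the arcs joining their ends. Only the demand of player 3 cannot be routed.

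The flow of player 1 costs nothing, and is described by the loads $y_v\in[0,1]$ of her arcs $v'v''$, subject to $\sum_v y_v=\kappa$. In a feasible solution the arc $ts$ is empty. Without this arc the network of player 2 is acyclic, and the only path for each of her demands is the arc joining its ends. Thus each $y$ determines exactly one feasible solution, in which player 2 pays $|E|$. We claim that this solution is an equilibrium if and only if $C=\{v:y_v=1\}$ is a vertex cover.

If an edge $vw$ is not covered, then the path $v'\,v''\,t\,s\,w'\,w''$ has cost 0 and spare capacity. Player 2 gains by moving some flow onto it from the arc $v'w''$.

Now let $C$ be a vertex cover, and consider any routing of the demands of player 2. A path from $v'$ to $w''$ without expensive arcs starts with $v'v''$ and ends with $w'w''$, also when $v=w$. Hence the $|E|$ units of normal demand and the $|C|$ units of contractual demand belonging to $C$ must all cross an expensive arc or an arc $v'v''$ with $v\in C$. The latter arcs carry at most $|C|$ units, so she pays at least $|E|$. This proves the claim.

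An equilibrium therefore gives a vertex cover of size at most $\kappa$, which extends to one of size $\kappa$. Conversely, the characteristic vector of a vertex cover of size $\kappa$ gives an equilibrium. $\square$
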